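\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Price of an Unknown Popularity Profile in Large-Library Cache Placement:
Trading Offline History for Queue Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge cache that learns under a storage budget can draw on offline request history, and on a virtual queue that lets it move spending across time. We ask how close these two resources bring it to the best possible regret on each individual instance. The benchmark $\OPT$ is the regret of an oracle that meets the budget in every slot and knows the multiset of the files' demand distributions, but not which file has which. Consider $T$ slots, $H$ offline observations per file, a backlog of at most $W$ slots of budget, and bounded demands that are independent across $F$ files. Let $\Lambda=\log^{+}(T/(H+W))$. When $F$ exceeds a fixed power of $T+H$, we give one scheme whose regret on every instance is $O(1+\Lambda/\log(2+\Lambda))\cdot\OPT$ plus explicit additive terms. To use backlog, it needs a capacity of twenty times the budget. Conversely, for a suitable budget, every scheme loses a factor of order $\Lambda/\log\log F$ on some instance. For such libraries of polynomial size and $\Lambda\geq(\log T)^{\gamma}$, with $\gamma>0$ fixed, the optimal factor is therefore $\Theta(\Lambda/\log\log T)$. It is $\Theta(\log T/\log\log T)$ without history or backlog, and either resource alone, in an amount proportional to $T$, makes it constant.
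\end{abstract}

\section{Introduction}

Edge servers in fog-assisted IoT systems hold a small part of a large content library. A server sees the requests for a file only while that file is cached, and it pays for storage out of a long-term budget. Gao \textit{et al.} \cite{gao} modeled this task as a constrained combinatorial bandit with an offline request log. Their scheme, CPHBL, combines confidence bounds with a virtual queue. With $H$ offline observations per file and backlog $O(V)$, its time-averaged regret over $T$ slots is $O(1/V+1/T+\sqrt{(\log T)/(T+H)})$. The question behind their work is how online learning, online control and offline history interact.

A worst-case bound answers this question only in part. Control and history appear in separate terms, and the bound does not say whether another scheme would do far better on the workload at hand. How many files to try, and for how long, depends on the \textit{popularity profile}, that is, on the multiset of demand distributions. For example, suppose that there is no history, half of $F$ unit-size files are requested once per slot, the rest are never requested, and the cache holds $b=F/T$ files. Trying files until the cache is full of popular ones has total regret at most $b$. The explicit bound in \cite{gao} exceeds $bT$, the regret of an empty cache.

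This raises three questions. First, can one scheme compete on every instance with the best scheme designed for that instance's profile? Second, does the budget make this harder? The library reveals its profile only gradually, so a cache may pay to explore files that later prove to be the wrong way to spend the budget. Third, how much history or backlog removes this loss? We study these questions for large libraries with bounded demands that are independent across files. Our results are as follows.

\begin{itemize}
\item[$\diamond$] \textbf{Problem Formulation:} We compare regret, multiplicatively and at a finite horizon, with the regret $\OPT$ of an oracle that knows the profile and meets the budget in every slot. The learner has the same history and the same total budget. Its virtual queue may hold $W$ slots of budget.

\item[$\diamond$] \textbf{Algorithm Design:} We devise \textit{CPPL} (Cache Placement with Profile Learning). It extrapolates the profile from the history, uses backlog to postpone exploration that may be wasted, and replans only when a fresh plan beats the current cache.

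\item[$\diamond$] \textbf{Theoretical Analysis:} Let $\Lambda=\log^{+}(T/(H+W))$. Suppose that $F$ exceeds a fixed power of $T+H$ and that, if $W>1$, the capacity is at least twenty times the budget. Then CPPL is within a factor $O(1+\Lambda/\log(2+\Lambda))$ of $\OPT$ on every instance, up to additive terms.

\item[$\diamond$] \textbf{Fundamental Limit:} For a suitable budget, no scheme avoids a factor of order $\Lambda/\log\log F$, even with two users and unit sizes. The bounds match for polynomial libraries when $\Lambda\geq(\log T)^{\gamma}$. In this range, history and backlog affect the order of the optimal factor only through the sum $H+W$.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} states the problem. Section \ref{sec:alg} develops CPPL, Section \ref{sec:analysis} gives the two bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

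\section{Related Work}\label{sec:related}

\textbf{Learning with Constraints and History:}
Bandit cache placement was studied by Blasco and G\"und\"uz \cite{blasco}. Virtual queues \cite{neely} were combined with bandit learning in \cite{li,liu}, and with the history-aware index of \cite{shiva} in \cite{gao}. For unconstrained bandits, Cheung and Lyu \cite{cheung} gave matching regret bounds with offline data, and Prevost \textit{et al.} \cite{prevost} gave asymptotic instance-dependent bounds for adaptively collected logs. Asymptotically optimal rules for multiple plays \cite{anantharam} fix the instance and let $T$ grow. Lattimore \cite{lattimore} studied finite-time optimality up to permutations of the arms for single-play Gaussian bandits.

\textbf{Planning with a Known or Learned Prior:}
When the prior is known, single-arm relaxations give asymptotically optimal policies for many arms \cite{hu,zhang}. Our plans are solutions of this relaxation. Meta-learning approaches \cite{basu,guha} learn the prior over repeated episodes. Here it must be learned within the one episode that is being scored.

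\textbf{Compound Decisions:}
Competing with a rule that knows the multiset of parameters is an idea of Robbins \cite{robbins}. Shuffled and independent parameters are compared in \cite{greenshtein,tang,han}, and Lemma \ref{lem:oracle} is a crude sequential version of those comparisons. Coey and Hung \cite{coey} analyze one-shot selection with an estimated prior.

\textbf{Novelty of This Work:}
To our knowledge, no earlier result competes multiplicatively with the profile-aware optimum over all profiles in a budgeted problem, or identifies how the best factor depends on history and backlog. Several tools are borrowed. The three-lines argument follows work on population recovery \cite{psw}, moment matching follows \cite{lepski}, and our exploration rule adapts the rent-or-buy principle \cite{karlin}, analyzed by lattice exchanges \cite{topkis}.

\section{System Model and Problem Formulation}\label{sec:model}

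\subsection{Basic Model}
The servers in \cite{gao} do not interact, so we consider one of them. There are $F$ files with known sizes $L_f\in\{1,\dots,T\}$ and total size $S=\sum_fL_f$. In slot $t=1,\dots,T$, file $f$ receives $D_f(t)\in\{0,\dots,K\}$ requests, drawn from an unknown law $P_f$ with mean $d_f$. The server also holds $H\geq0$ offline draws from each $P_f$. All draws are independent. Independence across files is an assumption that \cite{gao} does not make.

The server chooses $X_f(t)\in\{0,1\}$. If $X_f(t)=1$, it observes $D_f(t)$ and earns $L_fD_f(t)$. We write $n=T+H$. Logarithms are natural, and $\wedge$ and $\vee$ denote minimum and maximum.

\subsection{Storage Cost and Backlog}
The storage cost is $C(t)=\sum_fL_fX_f(t)$, the capacity is $M$, and the budget per slot is $b\leq M\wedge S$. The virtual queue is $Q(t)=[Q(t-1)-b]^{+}+C(t)$, with $Q(0)=0$. For an integer $W\in[1,T]$, a scheme is \textit{$W$-admissible} if, surely,
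\begin{equation}\label{eq:adm}
C(t)\leq M\ \text{ and }\ Q(t)\leq Wb\ \text{ for all }t,\qquad \sum_{t\leq T}C(t)\leq bT.
\end{equation}
For $W=1$ this says that $C(t)\leq b$ in every slot. The bound $Wb$ plays the role of the $O(V)$ backlog in \cite{gao}. Backlog moves spending across time but does not increase its total.

\subsection{Problem Formulation}
Let $R^*=\max\{\sum_fL_fd_fx_f:x\in[0,1]^F,\ \sum_fL_fx_f\leq b\}$. We use the cumulative regret
\[
\Reg=TR^*-\E\sum_{t,f}L_fD_f(t)X_f(t).
\]
Now shuffle the laws $P_f$ uniformly among files of equal size. Let $\OPT$ be the least regret, averaged over the shuffle, of a scheme that knows the multiset $\{(L_f,P_f)\}$, sees the history, and satisfies $\E C(t)\leq b$ for every $t$.

Every $1$-admissible scheme that treats equal-size files symmetrically has regret at least $\OPT$ on the given instance, even if it was tuned to that instance. The oracle has no backlog, so the benchmark does not change with $W$. Our goal is to bound $\Reg$ by a small multiple of $\OPT$ on all instances at once.

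\section{Algorithm Design}\label{sec:alg}

Throughout this section, $K$ is fixed, $T\geq T_K$ and $F\geq n^{c_K}$, where $T_K$ and $c_K$ are large constants that depend only on $K$.

\subsection{Problem Reformulation}
A \textit{typical file} is file $f$ with probability $L_f/S$. The \textit{profile} $\Pi$ is the law of its pair $(L_f,P_f)$, and $d$ denotes its popularity. Let $\cF_k$ contain its size, its history, its first $k$ recorded online observations, and any independent randomization. Put
\[
m_k=\E[d\mid\cF_k],\qquad \beta=b/S,\qquad U=R^*/S.
\]
A \textit{$w$-plan} makes decisions $X_1,\dots,X_w\in\{0,1\}$ for the typical file, using only that file's data, subject to $\E X_s\leq\beta$. The regret of a decision is $\rho(X)=U-\E[dX]\geq0$. Let $r(w)$ be the least total regret of a $w$-plan. An optimal plan can be taken to have $\E X_s=\beta$, since spare room can be filled at random. The next lemma shows that the oracle gains little from coordinating files.

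\begin{lemma}\label{lem:oracle}
$S\,r(T)\leq\OPT+Sn^{-3}$.
\end{lemma}

\subsection{Profile Learning with Offline Historical Information}
Each file independently becomes a \textit{sentinel} with probability $n^{-8}$. Sentinels are always cached. After $t$ slots, let $Z_f$ be the size of sentinel $f$ together with the histogram of its $H+t$ demands. Define
\[
\hat p_t(z)=\frac{n^8}{S}\sum_{\text{sentinels }f}L_f\one\{Z_f=z\}.
\]
The estimate $\hat\Pi_t$ is a law on pairs $(L,P)$ whose induced law of $Z$ is closest to $\hat p_t$ in $\ell_1$.

Set $\varepsilon=n^{-12}$. Let $\bar H=H$ if $H\geq c'_K\log n$, for a large constant $c'_K$, and let $\bar H=0$ otherwise.

\begin{lemma}\label{lem:look}
With probability at least $1-n^{-4}$, the following holds for all $t\leq T$. The joint laws of the size, the history and the first $t+\bar H$ online observations under $\hat\Pi_t$ and under $\Pi$ are within $\varepsilon$ in $\ell_1$.
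\end{lemma}

Both lemmas are proved in Appendix \ref{app:dev}. Lemma \ref{lem:look} lets the server evaluate plans that run $\bar H$ slots longer than it has been operating. CPPL computes all expectations and posterior means below under its current estimate. The constant $U$ does not affect any of its choices.

\subsection{Using the Backlog: The Credit Phase}\label{sec:credit}
This phase is used when $W\geq92$ and $H<T$. Let $J$ be the largest integer with $\tau:=12+80(2^J-1)\leq W$. Then $\tau\geq W/3$. Put
\[
t_j=2^j,\qquad \ell_j=8t_j,\qquad B=4\sum_{j=1}^J\ell_j.
\]
The phase consists of epochs $j=0,\dots,J+1$ of $4t_j$ slots each, followed by a settlement period of $B$ slots. It lasts $\tau$ slots in all. Each file draws an index $I$ with $\Pr(I=j)=4\ell_j/B$ for $1\leq j\leq J$, and starts with $N_0=0$ recorded observations.

At the start of epoch $j\in\{1,\dots,J\}$, given a storage price $\lambda_j$, define for stopping times $N'\leq N$
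\[
\phi_j(N)=\E(m_N-\lambda_j)^{+}+\lambda_j\beta-U,\qquad
c_j(N',N)=\E[(N-N')(\lambda_j-m_N)^{+}].
\]
These measure the value per slot of having $N$ observations, and the cost of obtaining them. CPPL computes
\begin{align}
\sigma_j&\in\arg\max_{N\leq t_j}\Psi_j(N),
&\Psi_j(N)&=\phi_j(N)-2c_j(0,N)/B,\label{eq:sigma}\\
N_j&\in\arg\max_{N_{j-1}\leq N\leq t_j}\Big\{\sum_{i\leq j}G_i(N)-c_j(N_{j-1},N)\Big\},
&G_i(N)&=\ell_i\phi_i(N\wedge\sigma_i).\label{eq:N}
\end{align}
Rule (\ref{eq:N}) buys observations once their accumulated value covers their cost. The following activities are charged to \textit{account} $j$.
\begin{itemize}
\item[$\diamond$] \textit{Testing:} In epoch $j$, the file is cached until it has $N_j$ recorded observations. If $I=j$ and $\sigma_j>N_j$, the test continues to $\sigma_j$. These extra observations decide the settling step and are then forgotten.
\item[$\diamond$] \textit{Serving:} If $m_{N_j}>\lambda_j$, the file is cached for the $\ell_j$ slots of epoch $j+1$.
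\item[$\diamond$] \textit{Settling:} If $I=j$ and $m_{\sigma_j}>\lambda_j$, the file is cached throughout the settlement period.
\end{itemize}
Only test observations are recorded. A file that is being served in epoch $j$ is tested in those same slots, at no charge to account $j$. The other tests share $15b$ units of capacity and start whenever they fit.

The price is chosen so that account $j$ charges the typical file $5\ell_j\beta$ slots in expectation. At price $-1$ the charge is at least $5\ell_j$. At price $2KT$ it is zero: no file is served or settled, $\sigma_j=0$, and extending a test gains at most $KT$ while costing more. Hence two adjacent prices on a grid of mesh $\varepsilon$ bracket the target. Each file chooses between them by an independent coin, whose bias meets the target exactly.

\subsection{The Replanning Phase}
If there is no credit phase, set $\tau=0$ when $H\geq T$. Otherwise set $\tau=1$ and cache only the sentinels in slot $1$.

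After slot $\tau$, use epochs $j=0,1,\dots$ of lengths $w_j=2^jw_0$, where $w_0=(\tau+\bar H)\wedge T$, and stop at slot $T$. Lemma \ref{lem:look} covers all $w_j$-plans at the start of epoch $j$. In epoch $0$, all files follow an optimal $w_0$-plan. In each later epoch, CPPL takes whichever of two options has the higher expected reward. It either keeps the cache as it is, or \textit{replans} by running an optimal $w_j$-plan on the history and fresh observations.

\subsection{Integrated Algorithm Design}
If $\beta<n^{-3}$, CPPL caches nothing. Otherwise it caches the sentinels and leaves each other file idle with probability $n^{-3}$, as a safety margin. The remaining files follow the two phases with independent randomization.

CPPL empties the cache for good if a test is unfinished at the end of its epoch. It does the same if the next placement would violate $C(t)\leq M$, or $\sum_{t\leq\tau}C(t)\leq b\tau$, or $C(t)\leq b$ for $t>\tau$. Since $\tau\leq W$, these safeguards imply (\ref{eq:adm}). We make no claim about computational efficiency.

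\section{Performance Analysis}\label{sec:analysis}

Recall that $\Lambda=\max\{0,\log(T/(H+W))\}$.

\subsection{Regret Upper Bound}
\begin{theorem}\label{thm:upper}
There is an absolute constant $c$, and for each $K$ there are constants $c_K$ and $T_K$, such that the following holds. Let $T\geq T_K$ and $F\geq(T+H)^{c_K}$, and suppose that $W=1$ or $M\geq20b$. Then CPPL is $W$-admissible, and on every instance of the model in Section \ref{sec:model},
\[
\Reg\leq c\Big(1+\frac{\Lambda}{\log(2+\Lambda)}\Big)\OPT+12Kb+\frac ST.
\]
If $H\geq T$, then $\Reg\leq\OPT+S/T$.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\textit{Remark 1:} The theorem needs no popularity gap and no parametric form for the profile. The term $12Kb$ pays for twelve start-up slots. In the example of the introduction, the theorem gives regret $O(b\log T/\log\log T)$ once the library is large enough.

\subsection{Regret Lower Bound}
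\begin{theorem}\label{thm:lower}
There are absolute constants $c'>0$ and $T_0$ such that the following holds. Let $K=2$, $L_f=1$ and $F\geq T\geq T_0$. Put
\[
q=\lceil10\log F\rceil,\qquad J=\Big\lfloor\frac{\Lambda}{11\log q}\Big\rfloor,\qquad b=\lfloor2^{-J-5}F\rfloor,
\]
and suppose that $J\geq1$. For any $M\geq b$, every $W$-admissible scheme has an instance on which
\[
\Reg\geq c'J\,(\OPT+F).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}.

To combine the theorems, take $K=2$, unit sizes and $M=20b$. Let $\Gamma$ be the least worst-case value of $\Reg/(\OPT+b+F/T)$ over $W$-admissible schemes, maximized over $b\leq F/20$.

\begin{corollary}\label{cor}
Fix $a,\gamma>0$. If $(T+H)^{c_2}\leq F\leq T^a$ and $\Lambda\geq(\log T)^{\gamma}$, then, as $T\to\infty$,
\[
\Gamma=\Theta\left(\frac{\log\big(T/(H+W)\big)}{\log\log T}\right).
\]
\end{corollary}

This follows because $\log(2+\Lambda)$ and $\log q$ are then both of order $\log\log T$.

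\textit{Remark 2-1:} For libraries of the size in Corollary \ref{cor}, and fixed $\gamma\in(0,1)$, we obtain four regimes.
\begin{enumerate}
\item If $H+W\leq T^{1-\gamma}$, then $\Gamma=\Theta(\log T/\log\log T)$. No scheme is within a constant factor on every instance.
\item If $H+W$ is of order $T\exp(-(\log T)^{\gamma})$, then $\Gamma=\Theta((\log T)^{\gamma}/\log\log T)$.
\item If $H+W=\Omega(T)$, then $\Gamma=O(1)$. This holds with no history, and also with no backlog.
\item If $H\geq T$, then $\Gamma\leq1$.
\end{enumerate}
In particular, $H=\Theta(T)$ removes an unbounded factor, although it leaves the order of the worst-case bound in \cite{gao} unchanged.

\textit{Remark 2-2:} In the hard instances, many groups of files could fill the cache. Finding the popular files within a group is costly, and the best group is revealed one bit at a time. A server that must spend its budget promptly pays for a new search after each bit. History reveals the early bits in advance, and backlog lets the server wait for them.

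\section{Conclusion}\label{sec:conclusion}
For large libraries with bounded independent demands, we bounded the factor that a budgeted cache must lose against a profile-aware oracle. Both bounds are governed by $T/(H+W)$, which gives a precise sense in which online control can replace offline history.

Some questions remain. For polynomial libraries, the bounds need not match when $\Lambda$ is unbounded but smaller than every power of $\log T$. The exponent $c_K$ is large and has not been optimized. We also leave open the optimal factor for $K=1$, and the factor against an oracle that has backlog of its own.

\begin{thebibliography}{99}
\bibitem{gao} X.~Gao, X.~Huang, Y.~Tang, Z.~Shao, and Y.~Yang, ``History-aware online cache placement in fog-assisted IoT systems: An integration of learning and control,'' arXiv:2008.00196, 2020.
\bibitem{blasco} P.~Blasco and D.~G\"und\"uz, ``Learning-based optimization of cache content in a small cell base station,'' in \emph{Proc. IEEE ICC}, 2014.
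\bibitem{neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{li} F.~Li, J.~Liu, and B.~Ji, ``Combinatorial sleeping bandits with fairness constraints,'' in \emph{Proc. IEEE INFOCOM}, 2019.
\bibitem{liu} X.~Liu, B.~Li, P.~Shi, and L.~Ying, ``An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{shiva} P.~Shivaswamy and T.~Joachims, ``Multi-armed bandit problems with history,'' in \emph{Proc. AISTATS}, 2012.
\bibitem{cheung} W.~C. Cheung and L.~Lyu, ``Leveraging (biased) information: Multi-armed bandits with offline data,'' in \emph{Proc. ICML}, 2024.
\bibitem{prevost} A.~Prevost, T.~Mathieu, W.~Radji, and O.-A. Maillard, ``Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds,'' arXiv:2610.21582, 2026.
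\bibitem{anantharam} V.~Anantharam, P.~Varaiya, and J.~Walrand, ``Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~32, 1987.
\bibitem{lattimore} T.~Lattimore, ``Refining the confidence level for optimistic bandit strategies,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.
\bibitem{hu} W.~Hu and P.~Frazier, ``An asymptotically optimal index policy for finite-horizon restless bandits,'' arXiv:1707.00205, 2017.
\bibitem{zhang} X.~Zhang and P.~Frazier, ``Restless bandits with many arms: Beating the central limit theorem,'' arXiv:2107.11911, 2021.
\bibitem{basu} S.~Basu, B.~Kveton, M.~Zaheer, and C.~Szepesv\'ari, ``No regrets for learning the prior in bandits,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{guha} S.~Guha, ``Planned restlessness: Delayed meta bandits with budgets,'' arXiv:2610.38955, 2026.
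\bibitem{robbins} H.~Robbins, ``Asymptotically subminimax solutions of compound statistical decision problems,'' in \emph{Proc. Second Berkeley Symposium}, 1951.
\bibitem{greenshtein} E.~Greenshtein and Y.~Ritov, ``Asymptotic efficiency of simple decisions for the compound decision problem,'' arXiv:0802.1319, 2008.
\bibitem{tang} J.~Tang and Y.~Polyanskiy, ``Capacity of noisy permutation channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{han} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.
\bibitem{coey} D.~Coey and K.~Hung, ``Empirical Bayes selection for value maximization,'' arXiv:2210.03905, 2022.
\bibitem{psw} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu, ``Sample complexity of population recovery,'' in \emph{Proc. COLT}, 2017.
\bibitem{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Relat. Fields}, vol.~113, 1999.
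\bibitem{karlin} A.~Karlin, M.~Manasse, L.~Rudolph, and D.~Sleator, ``Competitive snoopy caching,'' \emph{Algorithmica}, vol.~3, 1988.
\bibitem{topkis} D.~Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, 1978.
\bibitem{cover} T.~Cover and J.~Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\appendices

\section{Algorithm Development}\label{app:dev}

\subsection{Proof of Lemma \ref{lem:oracle}}
Give each file a tape of $n$ demands: its history, followed by its online observations in order. Let $\mathbb P$ be the law of all tapes under the shuffle, and let $\mathbb Q$ be the product of its per-file marginals.

Consider the $k$ files of one size. The histogram of a tape takes at most $A=(n+1)^K$ values. Let $p$ be its marginal law, and let $\hat p$ be the empirical law of the $k$ histograms. Both $\mathbb P$ and $\mathbb Q$ are invariant under permutations of these files and of the entries of each tape. They therefore agree conditionally on $\hat p$. The method of types \cite[Thm.~11.1.4]{cover} gives $\mathbb Q(\hat p)\geq(k+1)^{-A}e^{-k\KL(\hat p\|p)}$.

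The shuffle does not change the law of $\hat p$, so $\mathrm{Var}\,\hat p(z)\leq p(z)/k$. Bounding $\KL$ by $\chi^2$ gives $k\,\E\KL(\hat p\|p)\leq A$. There are at most $T$ sizes, so
\[
\KL(\mathbb P\|\mathbb Q)\leq\kappa:=TA(1+\log(F+1)).
\]

The same bound holds for the oracle's transcripts. By the chain rule, their divergence is a sum over observations. Each term compares the law of an observation given the whole past with its $\mathbb Q$-law given that file's earlier observations.

Define a rule for the typical file as follows. In each slot, it caches with the oracle's conditional probability of doing so, given the file's size, own observations and own past decisions. The typical file's trajectories under this rule and under the oracle have the same decision kernels. By the chain rule and convexity of $\KL$, their divergence is at most the sum above with the terms of file $f$ weighted by $L_f/S$. This is at most $T\kappa/S$, so their total variation distance is at most $\delta=\sqrt{T\kappa/S}$.

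The rule thus has $\E X_s\leq\beta+\delta$, and its reward is within $KT\delta$ of the oracle's reward divided by $S$. Running it with probability $\beta/(\beta+\delta)$ gives a plan and loses at most another $KT\delta$. Finally, $2KT\delta\leq n^{-3}$ when $c_K$ is large. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:look}}
Let $e_k$ be the $\ell_1$ distance between the laws of the size and $k$ demands under $\hat\Pi_t$ and $\Pi$. It is nondecreasing in $k$, and it equals the distance between the laws of the size and the histogram.

The estimate $\hat p_t(z)$ is unbiased for the true probability $p_t(z)$, with variance at most $n^8Tp_t(z)/S$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:fit}
\E\,e_{H+t}\leq2\sqrt{n^8T^2(n+1)^K/S}.
\end{equation}
By Markov's inequality and a union bound, this proves the lemma when $\bar H=0$. For $\bar H=H$, we show that
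\begin{equation}\label{eq:extra}
e_{2k}\leq6T(2k+1)^{K+1}\eta^{1/4},\qquad \eta=e_k+2e^{-k/6}.
\end{equation}

Fix a size, and let $\nu$ be the difference of the two profiles restricted to that size. Its total variation norm is at most $2$. The function
\[
g_a(z)=\int\exp\Big(-a\sum_{i=0}^KP(i)(1-z_i)\Big)\,d\nu(P)
\]
generates the difference of the histogram laws for a Poisson$(a)$ number of demands. A Poisson$(k/2)$ variable exceeds $k$ with probability at most $e^{-k/6}$. Hence $|g_{k/2}|\leq\eta$ on the unit torus.

For $u=a(1-z)\neq0$, we have $|z|=1$ exactly when $\mathrm{Re}(1/u)=1/(2a)$. Given real $y_0,\dots,y_K$, consider
\[
\zeta\longmapsto\int\exp\Big(-\sum_i\frac{P(i)}{\zeta+\mathrm{i}y_i}\Big)\,d\nu(P).
\]
This function is analytic and bounded by $2$ for $\mathrm{Re}\,\zeta>0$. It is bounded by $\eta$ on the line $\mathrm{Re}\,\zeta=1/k$. By Hadamard's three-lines theorem, its modulus at $\zeta=1/(4k)$ is at most $2\eta^{1/4}$. Varying the $y_i$ and using continuity gives $|g_{2k}|\leq2\eta^{1/4}$ on the torus. Every coefficient of $g_{2k}$ then obeys the same bound.

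There are at most $(2k+1)^K$ histograms with total $2k$, and a Poisson$(2k)$ variable equals $2k$ with probability at least $1/(e\sqrt{2k})$. Summing over histograms and sizes proves (\ref{eq:extra}). Take $k=H+t$ and use (\ref{eq:fit}) with $c_K$ and $c'_K$ large. Since $2k\geq H+t+\bar H$, the lemma follows. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $R=r(T)$. We first bound the regret of the typical file when all rules are computed from the true profile. We then account for estimation and for the finite library.

\subsection{Bounding the Regret of the Replanning Phase}
Let $X_w$ be the last decision of an optimal $w$-plan. Deleting this decision gives a $(w-1)$-plan, and repeating it gives a $(w+1)$-plan. Hence
\begin{equation}\label{eq:concave}
r(w+1)-r(w)\leq\rho(X_w)\leq r(w)-r(w-1).
\end{equation}
So $r$ is nondecreasing and concave, with $r(0)=0$. Every epoch has $w_j\leq2T$, and thus $r(w_j)\leq2R$. The index $J'$ of the last epoch is at most $\log_2(2T/w_0)$. Cutting that epoch short cannot increase its regret.

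Suppose that a plan is run in epoch $i$, and let $\bar\rho_i$ be the regret of its last decision. By (\ref{eq:concave}), $w_i\bar\rho_i\leq2(r(w_i)-r(w_{i-1}))$, where $w_{-1}=0$. Therefore $\sum_iw_i\bar\rho_i\leq4R$.

Charge to $i$ the following $k$ epochs, up to and including the next replanning epoch, or up to the end. Such an epoch $j$ has regret $\min\{w_j\bar\rho_i,r(w_j)\}$. The charge is thus at most $2^{k+1}w_i\bar\rho_i$. It is also at most $6R$. Indeed, each epoch costs at most $2R$, and the costs of the epochs that keep the cache double from one to the next.

Let $g=\frac12\log_2(J'+4)$. Use the first bound when $k\leq g$. Use the second for the other blocks, of which there are at most $J'/g$. Including epoch $0$, the total is at most
\begin{equation}\label{eq:replan}
R+2^{g+3}R+6RJ'/g=O\big(1+J'/\log(2+J')\big)R.
\end{equation}
If $H\geq T$, there is a single epoch, and its regret is $R$.

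\subsection{Bounding the Regret of the Credit Phase}
Condition on the file's price coins, so that $\lambda_1,\dots,\lambda_J$ are fixed. Let $u_j$ be the number of slots charged to account $j$, and define
\[
\Sigma_j=\E[(d-\lambda_j)u_j]+5\ell_j(\lambda_j\beta-U).
\]
We prove that, for \textit{every} sequence of prices,
\begin{equation}\label{eq:credit}
\sum_j\Sigma_j\geq-95R.
\end{equation}
After averaging over the coins, $\E u_j=5\ell_j\beta$, so the prices cancel up to the grid mesh. Since $\tau=12+5\sum_j\ell_j$, inequality (\ref{eq:credit}) bounds the regret of the phase by $95R+12K\beta+O(n\varepsilon)$.

\textit{Step 1: One account.}
Let $z$ indicate that the file is not being served in epoch $j$. It is $\cF_{N_{j-1}}$-measurable. The charged test slots number $z(N_j-N_{j-1})$, plus $z(\sigma_j-N_j)^{+}$ if $I=j$. These two counts are measurable at times $N_j$ and $\sigma_j$, respectively. Their contributions to $\Sigma_j$ are therefore at least $-c_j(N_{j-1},N_j)$ and $-(4\ell_j/B)c_j(0,\sigma_j)$.

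The remaining terms equal $\ell_j\phi_j(N_j)+4\ell_j\phi_j(\sigma_j)$. Jensen's inequality gives $\ell_j\phi_j(N_j)\geq G_j(N_j)$, so
\begin{equation}\label{eq:account}
\Sigma_j\geq G_j(N_j)-c_j(N_{j-1},N_j)+2\ell_j\big[\phi_j(\sigma_j)+\Psi_j(\sigma_j)\big].
\end{equation}

\textit{Step 2: The comparison plan.}
Run an optimal $T$-plan $(X_s)$, with $\E X_s=\beta$, on the same sequence of recorded observations. Its randomization is independent of the data. Hence (\ref{eq:sigma}) and (\ref{eq:N}) remain optimal among stopping times that use it.

The count $N^*(s)=X_1+\dots+X_s$ is a stopping time. Put
\[
N_j^*=N^*(t_j),\qquad \cF_j^*=\cF_{N_j^*},\qquad m_j^*=m_{N_j^*},\qquad h_j=(\lambda_j-m_j^*)^{+}.
\]
Let $a_j$ be the decision of least regret among slots $(t_j/2,t_j]$, and let $\rho_j=\rho(a_j)$. Then $\sum_jt_j\rho_j\leq2R$. For $s\leq t_j$, direct expansion gives
\begin{equation}\label{eq:id}
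\E\big[h_jX_s+(m_j^*-\lambda_j)^{+}(1-X_s)\big]=\phi_j(N_j^*)+\rho(X_s).
\end{equation}
In particular, $\psi_j:=\phi_j(N_j^*)+\rho_j\geq0$. Summing (\ref{eq:id}) over $s\leq t_j$ gives $c_j(0,N_j^*)\leq t_j\psi_j+R$.

Define $\epsilon_j=\rho_j+2R/B$ and $\chi_j=\phi_j(\sigma_j)+\epsilon_j$. Since $2t_j/B\leq1/2$,
\begin{equation}\label{eq:chi}
\chi_j-\epsilon_j\geq\Psi_j(\sigma_j)\geq\Psi_j(N_j^*)\geq\psi_j/2-\epsilon_j,
\qquad \sum_j\ell_j\epsilon_j\leq16.5R.
\end{equation}
The functional $\Psi_j$ is the expectation of a process at a stopping time. It therefore satisfies
\[
\Psi_j(N\wedge\sigma_j)+\Psi_j(N\vee\sigma_j)=\Psi_j(N)+\Psi_j(\sigma_j).
\]
By optimality of $\sigma_j$, we get $\Psi_j(N_j^*\wedge\sigma_j)\geq\Psi_j(N_j^*)\geq-\epsilon_j$. As $\phi_j\geq\Psi_j$,
\begin{equation}\label{eq:G}
G_j(N_j^*)\geq-\ell_j\epsilon_j,\qquad G_j(\infty)=\ell_j(\chi_j-\epsilon_j).
\end{equation}

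\textit{Step 3: Observations bought and observations missed.}
The process $(m_{k\wedge\sigma_i}-\lambda_i)^{+}$ is a submartingale. Its Doob decomposition gives variables $g_i(k)\geq0$ such that $G_i(N)=G_i(0)+\E\sum_{1\leq k\leq N}g_i(k)$ for every stopping time $N$. Write $G_i(N',N]=\E\sum_{N'<k\leq N}g_i(k)$. Set $N_{J+1}=\infty$ and
\[
\xi_j=\E\big[\big((N_{j+1}\wedge N_j^*)-N_{j-1}\big)^{+}h_j\big],\qquad \Xi=\sum_j\xi_j.
\]
For any stopping time $N\leq N_{j+1}\wedge N_j^*$, conditional Jensen gives
\begin{equation}\label{eq:jensen}
\E[(N-N_{j-1})^{+}(\lambda_j-m_N)^{+}]\leq\xi_j.
\end{equation}

First compare $N_j$ in (\ref{eq:N}) with $N_{j-1}\vee(N_j\wedge N_j^*)$. By (\ref{eq:jensen}),
\[
c_j(N_{j-1},N_j)\leq\xi_j+\sum_{i\leq j}G_i(N_{j-1}\vee N_j^*,N_j].
\]
For fixed $i$, the intervals with $j\geq i$ are disjoint and lie above $N_i^*$. Hence
\begin{equation}\label{eq:bought}
\sum_jc_j(N_{j-1},N_j)\leq\Xi+\sum_i\big[G_i(\infty)-G_i(N_i^*)\big].
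\end{equation}

Next compare $N_j$ with $N_j\vee(N_{j+1}\wedge N_j^*)$. Where the two differ, the latter equals $N_{j+1}\wedge N_j^*$. By (\ref{eq:jensen}), the cost rises by at most $\xi_j$. Optimality then gives $\sum_{i\leq j}G_i(N_j,N_{j+1}\wedge N_j^*]\leq\xi_j$. For fixed $i$, these intervals with $j\geq i$ cover $(N_i,N_i^*]$. Hence
\begin{equation}\label{eq:missed}
\sum_i\big[G_i(N_i^*)-G_i(N_i)\big]\leq\Xi.
\end{equation}

\textit{Step 4: Bounding $\Xi$.}
The quantity $\Xi$ charges the comparison plan's observations at later prices, which may rise and fall. Fix a slot $s\leq t_J$. Let $E_j\in\cF_j^*$, for $t_j\geq s$, be disjoint events. We claim that
\begin{equation}\label{eq:sup}
\sum_{j:t_j\geq s}\E[X_sh_j\one_{E_j}]\leq\rho(X_s)+\sum_{j:t_j\geq s}(\psi_j+\rho_j).
\end{equation}
Call an index in this range a \textit{peak} if its price is at least every later price. Move each $E_j$ to the first peak at or after $j$. The price there is at least $\lambda_j$, so by Jensen's inequality the left side does not decrease.

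Let $i<j$ be consecutive peaks. Then $\lambda_j\leq\lambda_i$, and
\[
h_j=(1-a_i)(\lambda_j-m_j^*)+v_j,\qquad
v_j:=h_ja_i+(m_j^*-\lambda_j)^{+}(1-a_i)\geq0.
\]
Thus $\E[h_j\mid\cF_i^*]\leq h_i+\E[v_j\mid\cF_i^*]$. Moreover, $\E v_j\leq\psi_j+\rho_i$ by (\ref{eq:id}). Along the peaks, $X_sh_j$ is therefore a supermartingale plus an increasing process whose total mean is at most $\sum_j\E v_j$. At the first peak $j_1$, its mean is at most $\psi_{j_1}+\rho(X_s)$, again by (\ref{eq:id}). Stop at the peak whose event occurs, or at $J$ if none does. Optional stopping proves (\ref{eq:sup}).

Now observe that
\[
\xi_j=\sum_{s\leq t_j}\E\big[X_sh_j\one\{N_{j-1}<N^*(s)\leq N_{j+1}\}\big].
\]
These events lie in $\cF_j^*$. For fixed $s$, they are disjoint over even $j$ and over odd $j$. Apply (\ref{eq:sup}) to each parity, sum over $s$, and use $\psi_j\leq2\chi_j$ from (\ref{eq:chi}). This gives
\begin{equation}\label{eq:Xi}
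\Xi\leq2R+2\sum_jt_j(\psi_j+\rho_j)\leq6R+\tfrac12\sum_j\ell_j\chi_j.
\end{equation}

\textit{Step 5: Cancellation.}
Combining (\ref{eq:G}), (\ref{eq:bought}), (\ref{eq:missed}) and (\ref{eq:Xi}),
\[
\sum_j\big[G_j(N_j)-c_j(N_{j-1},N_j)\big]
\geq\sum_j\big[2G_j(N_j^*)-G_j(\infty)\big]-2\Xi
\geq-\sum_j\ell_j(2\chi_j+\epsilon_j)-12R.
\]
By (\ref{eq:chi}), the last term of (\ref{eq:account}) is at least $\ell_j(2\chi_j-4\epsilon_j)$. The terms in $\chi_j$ cancel, and $\sum_j\Sigma_j\geq-5\sum_j\ell_j\epsilon_j-12R\geq-95R$. This proves (\ref{eq:credit}).

\subsection{From the Typical File to the Library}
If $\beta<n^{-3}$, the empty cache has regret at most $KTb\leq S/T$. Assume now that $\beta\geq n^{-3}$. Condition on the sentinels and their demands, which fixes all rules. Except with probability $2n^{-4}$, the event of Lemma \ref{lem:look} holds and the sentinels have total size at most $2Sn^{-8}$.

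\textit{Estimation error.}
Let $Y_k$ be the $k$th recorded observation. Then $\E(m_N-\lambda)^{+}$ is the maximum of $\E[(Y_{N+1}-\lambda)a]$ over $\cF_N$-measurable $a\in\{0,1\}$. The cost $c_j$ has a representation of the same kind. Credit epoch $j\geq1$ starts after $4(2^j-1)\geq t_j+1$ slots, so Lemma \ref{lem:look} covers all the data involved.

Up to constants, each objective is thus a signed sum of maxima of expectations, with integrands whose bounds total $O(Kn^2)$. Its estimated and true values differ by $O(Kn^2\varepsilon)$, uniformly over rules. A plan whose load exceeds $\beta$ by $\varepsilon$ can be thinned at cost $O(Kn\varepsilon)$, as in Lemma \ref{lem:oracle}.

Consequently, each optimality or balance relation used above holds under $\Pi$ with error $O(Kn^2\varepsilon)$. The two proofs add these relations with total weight $O(n^2)$. Their regret bounds therefore hold with total error $O(Kn^{-8})$.

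\textit{Loads.}
For the analysis, let an independent copy of each sentinel follow the rules too. The size-weighted average over files is then exactly the typical file. Removing the copies only lowers the loads.

Before the idle margin is applied, account $j$ has expected total $5\ell_jb$. The expected serving and settling loads are therefore at most $5b$ per slot. The expected charged test work in epoch $j$ is at most $40t_jb$. The credit phase spends at most $b\tau$ in expectation, and each later slot spends at most $b$.

Estimation changes these means by $O(Sn^{-10})$. Each load is a sum of independent terms in $[0,n^2]$. By Hoeffding's inequality, all loads are within $Sn^{-8}$ of their means, except with probability $n^{-4}$. Idle files reduce each of the bounds by a fraction $n^{-3}$, and $n^{-3}b\geq Sn^{-6}$. This margin covers the errors and the sentinels, so the bounds hold for the realized loads.

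While a test is waiting, at least $14b$ units are in use for tests, because $L_f\leq T\leq b$. Every test thus starts within $40t_j/14<3t_j$ slots and ends within $4t_j$ slots. The total load is at most $20b$. No safeguard is triggered.

\textit{Total regret.}
Idle files, removed copies and exceptional events cost $O(KTSn^{-3})$. It remains to bound $J'$ when $H<T$. If $\bar H=H$ or $H\leq W$, then $w_0\geq\min\{T,(H+W)/184\}$. Otherwise $H+W\leq2c'_K\log n$, and so $\Lambda\geq\frac12\log T$. In both cases $J'=O(1+\Lambda)$.

Add the bounds for the two phases, multiply by $S$, and apply Lemma \ref{lem:oracle}. The error terms total at most $S/T$ for $T\geq T_K$. This proves both claims of the theorem. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The notation in this appendix is separate from that of Appendix \ref{app:upper}. We take $T_0$ large, so that $q$ is large. Then $J\leq q$, $\log T\leq q$, $F\leq2^{J+6}b$ and $b\geq\sqrt F$.

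\subsection{Constructing the Instances}
For $1\leq j\leq J$, define
\[
\Delta^{-2}=8^Jq^2(H+W),\qquad t_j=4^Jq^{8j}\Delta^{-2},\qquad
\delta_j=\frac{1}{q^2\sqrt{8t_j}},\qquad \eta_j=\frac{\delta_j^2}{q^2\Delta}.
\]
Then $t_J\leq q^{11J}(H+W)\leq T$. Also $q^2\delta_j<\Delta$ and $\eta_j/\delta_j\leq2^{-J}q^{-4j-4}$.

Each file has a \textit{class} $c\in\{0,1\}^J$ and a \textit{gap} $x\in[0,\Delta]$. Assign to the classes numbers $\theta_c\in[1/2,3/4]$ spaced $2^{-J-2}$ apart. The file's demand is $1+Y$, where
\[
\Pr(Y=0)=\theta_c,\qquad \Pr(Y=\pm1)=(1-\theta_c\mp x)/2.
\]
Its popularity is $1-x$. Since $\theta_c\geq1/2$, the generating polynomial of this demand has real roots, so the demand can come from two independent users.

We now define gap laws $\pi_1,\dots,\pi_J,\pi_\infty$ whose first $q$ moments agree. The law $\pi_\infty$ has mass $1/2$ at $\Delta$. For all $1\leq j\leq J$ and $1\leq k\leq q$, it has mass $2\eta_j/(k^2\delta_j)$ at $k^2\delta_j$. We call files with these gaps \textit{impurities}. Their total mass is at most $4\cdot2^{-J}q^{-8}$. The remaining mass $p_0\in[1/3,1/2]$ is at $0$.

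For fixed $j$, let $l_0,\dots,l_q$ be the Lagrange basis polynomials for the nodes $k^2\delta_j$, $0\leq k\leq q$. Then $l_0(\eta_j)\geq1/2$, and for $k\geq1$,
\[
|l_k(\eta_j)|\leq\frac{\eta_j}{k^2\delta_j}\prod_{\substack{1\leq i\leq q\\ i\neq k}}\frac{i^2}{|i^2-k^2|}
=\frac{\eta_j}{k^2\delta_j}\cdot\frac{2(q!)^2}{(q-k)!\,(q+k)!}\leq\frac{2\eta_j}{k^2\delta_j}.
\]
Writing $[x]$ for the unit mass at $x$, put
\[
\pi_j=\pi_\infty+\frac{p_0}{l_0(\eta_j)}\Big([\eta_j]-\sum_{k=0}^ql_k(\eta_j)[k^2\delta_j]\Big).
\]
Since $p_0/l_0(\eta_j)\leq1$, this is a probability measure. It replaces the atom at $0$ by an atom at $\eta_j$, and at most doubles the impurity mass. The difference $\pi_j-\pi_\infty$ is supported in $[0,q^2\delta_j]$ and integrates every polynomial of degree at most $q$ to zero.

Draw $\omega\in\{0,1\}^J$ uniformly. Each file independently draws a uniform class $c$. It then draws its gap from $\pi_j$, where $j$ is the first position at which $c$ and $\omega$ differ, and $j=\infty$ if $c=\omega$.

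Expectations below include this random instance. Let $n_f$ be the number of slots in which file $f$ is cached. The quantity $bT$ minus the expected reward is
\begin{equation}\label{eq:loss}
\mathcal R=\E\sum_fx_fn_f+\Big(bT-\E\sum_tC(t)\Big).
\end{equation}
Both terms are nonnegative. The expected number of files with gap $0$ is at least $10b$. By a Chernoff bound, $R^*=b$ except with probability $e^{-b}$. Hence $\mathcal R-1\leq\E\,\Reg\leq\mathcal R$.

\subsection{Bounding the Regret of the Oracle}
Given $\omega$, the instance distribution is invariant under shuffling. Any $1$-admissible scheme that uses $\omega$ therefore bounds $\E\,\OPT$ from above. Consider the scheme that holds $b$ files and replaces each evicted file by an untried one.

It first observes a file for $n_1=\lceil4^{J+3}\log T\rceil$ slots. It evicts the file unless the frequency of $Y=0$ is within $2^{-J-3}$ of $\theta_\omega$. By Hoeffding's inequality, this test of $c=\omega$ errs with probability at most $2T^{-2}$. Let $Z_k$ be the sum of the next $k$ values of $Y$. The file is evicted as soon as
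\[
Z_k\leq-2/\Delta-k\Delta/2\qquad\text{or}\qquad Z_k\leq-2\sqrt{k\log T}.
\]

For gap $0$, the process $\exp(-\Delta Z_k-k\Delta^2/2)$ is a supermartingale. The first condition is thus ever met with probability at most $e^{-2}$. The second is met within $T$ steps with probability at most $1/T$. A fresh file is therefore kept for good with probability at least $2^{-J-2}$. Since $2^{-J-2}F\geq8b$, the supply of files runs out with probability at most $e^{-b}$.

Let $k$ be the duration of the second stage, capped at $T$. For gap $\Delta$, Wald's identity and the first condition give $\Delta\E k\leq6/\Delta$. For any gap $x>0$, the second condition gives $x\E k\leq2\sqrt{\E k\,\log T}+1$, and so $x\E k=O((\log T)/x)$. Charging every file as if it were tried,
\begin{equation}\label{eq:opt}
\E\,\OPT\leq1+F\Big[\Delta n_1+\frac2T+2^{-J}\Big(\frac6\Delta+O(\log T)\sum_{j=1}^J\frac{\eta_j}{\delta_j^2}\Big)\Big]=O(b/\Delta).
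\end{equation}
Here we used $\Delta^2n_1=O(2^{-J})$ and $J\log T\leq q^2$. Note also that $F=O(b/\Delta)$.

\subsection{Bounding the Regret of Any Admissible Scheme}
We show that $\mathcal R\geq Jb/(150\Delta)$. We may assume that $\mathcal R\leq Jb/\Delta$. Call a file \textit{vetted} once it has been cached for $\Delta^{-2}$ slots.

\textit{Step 1: Vetting is costly.}
Fix a file. Condition on $\omega$, on all classes and on all other gaps. Let $p(x)$ be the probability that the file is vetted when its gap is $x$. Let $\bar n$ be its expected number of cached slots when its gap is $\Delta$. Markov's inequality gives $p(\Delta)\leq\Delta^2\bar n$.

One observation contributes at most $6\Delta^2$ to the $\KL$ divergence from gap $\Delta$ to gap $x$, by the $\chi^2$ bound. Squared Hellinger distance is at most $\KL$, so the chain rule gives
\[
\big(\sqrt{p(x)}-\sqrt{p(\Delta)}\big)^2\leq6\Delta^2(H+\bar n).
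\]
Hence $p(x)\leq14\Delta^2(H+\bar n)$. The gap equals $\Delta$ with conditional probability $1/2$. Summing over files and using (\ref{eq:loss}),
\begin{equation}\label{eq:vet}
\E[\text{number of vetted files}]\leq14\Delta^2FH+28\Delta\mathcal R\leq b/100+28\Delta\mathcal R.
\end{equation}

\textit{Step 2: The scheme must vet the classes that currently look best.}
Let $A_j$ count the files that are vetted by slot $t_j$ and whose class agrees with $\omega$ in the first $j-1$ positions. The queue recursion gives $\sum_{t>t_j}C(t)\leq b(T-t_j)+Q(T)$. By (\ref{eq:adm}) and (\ref{eq:loss}), the expected storage used in the first $t_j$ slots is at least
\[
bt_j-bW-\mathcal R\geq(1-1/q)bt_j.
\]
Three kinds of files take little of this storage in expectation.
\begin{enumerate}
\item Files not vetted by slot $t_j$ use at most $F\Delta^{-2}\leq32q^{-8}bt_j$.
\item Impurities use at most $8\cdot2^{-J}q^{-8}Ft_j\leq512q^{-8}bt_j$.
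\item For $j\geq2$, every other file whose class differs from $\omega$ before position $j$ has gap at least $\eta_{j-1}$. Such files use at most $\mathcal R/\eta_{j-1}\leq8Jq^6bt_{j-1}\leq8bt_j/q$.
\end{enumerate}
The remaining files are counted by $A_j$, and each uses at most $t_j$. Hence $\E A_j\geq b/2$.

\textit{Step 3: Bit $j$ is hidden until slot $t_j$.}
Condition on all classes and on all bits of $\omega$ except $\omega_j$. Flipping $\omega_j$ either leaves a file's gap law unchanged, or changes it between two laws with indices at least $j$. Their difference $\nu$ has total variation norm at most $2$ and support in $[0,q^2\delta_j]$. Its moments vanish up to order $q$.

Consider $k=H+t_j\leq2t_j$ observations of the file. Their likelihood ratio relative to gap $0$ is $\prod_{s\leq k}(1-xY_s/(1-\theta_c))$. Under gap $0$, the variables $Y_s/(1-\theta_c)$ are independent and centered, with variance at most $4$. Expand the product and use orthogonality. By Cauchy--Schwarz, the squared $\ell_1$ distance between the two laws of the observations is at most
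\[
\sum_{i>q}\binom ki4^i\Big(\int x^i\,d\nu\Big)^2
\leq4\sum_{i>q}\frac{(8t_jq^4\delta_j^2)^i}{i!}
=4\sum_{i>q}\frac1{i!}\leq F^{-8}.
\]
The files are conditionally independent. Flipping $\omega_j$ therefore changes the law of everything seen through slot $t_j$ by at most $F^{-3}$.

Among the files counted by $A_j$, let $A_j'$ count those whose class differs from $\omega$ at position $j$. Since $\omega_j$ is uniform and $A_j\leq F$,
\[
\E A_j'\geq\tfrac12\E A_j-F^{-2}\geq b/5.
\]
The files counted by $A_j'$ have their first mismatch at $j$, so these sets are disjoint over $j$. By (\ref{eq:vet}), $Jb/5\leq b/100+28\Delta\mathcal R$. This gives $\mathcal R\geq Jb/(150\Delta)$.

Together with (\ref{eq:opt}), we obtain $\E\,\Reg\geq c'J\,\E[\OPT+F]$ for an absolute constant $c'>0$. Some instance in the support therefore satisfies the claim. \hfill\IEEEQED

\end{document}
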